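# The Optimal Batch Size for Training Deep Graph Neural Networks on a Sampled Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

A proposed rule for training graph neural networks (GNNs) sets the batch size to about $n/\bar d$, the number of nodes divided by the average degree. We prove a sharp form of this rule for the loss of trained networks. Consider a GNN with $L$ nonexpansive mean-aggregation layers of width $F$ and a trainable embedding at every node. On every graph, a single uniformly random induced subgraph with $O(FL^3n/(\bar d\varepsilon^2))$ nodes determines the optimal degree-weighted training loss to within $\varepsilon$. Every model trained on this batch extends to the whole graph, in one pass over the edges, with an expected increase in loss of at most $\varepsilon$. Shared weights add a term of the kind familiar from independent data. We also prove a matching lower bound against every adaptive sampler, even one that knows the whole graph. Uniform node sampling is therefore optimal in the worst case, simultaneously in graph size, degree, width, depth and accuracy.

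## 1 INTRODUCTION

Large GNNs are commonly trained on sampled subgraphs. A small batch then does more than add noise. It deletes most neighbors of each node and changes the function that the network computes. Choosing a batch size means deciding how much of the graph must be kept for the training problem to stay the same.

Hu et al. (2021) proposed keeping about $n/\bar d$ nodes and supported this choice with experiments. Their derivation bounds the variance of a linear two-layer proxy at fixed weights. It uses independent samples in the two layers, requires a sampling probability above $\log n/d_{\min}$, and yields $n/d$ for $d$-regular graphs. This leaves three questions. Does the rule govern the loss that a deep nonlinear network reaches after training? How should it change with depth and width? Can a more careful sampler do better?

In this work, we answer these questions in a demanding setting. One induced subgraph is used in every layer and for all of training. Every node may have its own trainable embedding, so the parameters can outnumber the nodes in the batch. For nonexpansive layers, the batch size needed to preserve the optimal loss within $\varepsilon$ is

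$$\Theta\!\left(\frac{F L^3}{\varepsilon^2}\cdot\frac{n}{\bar d}\right).$$

The upper bound (Theorem 4.2) holds on every graph and has no logarithmic factor. The lower bound (Theorem 4.3) holds for every way of choosing nodes, including importance sampling, clustering, random walks and choices based on the labels seen so far.

## 2 RELATED WORK

GNN samplers operate node-wise (Hamilton et al., 2017), layer-wise (Chen et al., 2018) or graph-wise (Chiang et al., 2019; Zeng et al., 2020). Liu et al. (2026) study how batch size and fan-out affect convergence and generalization. Wang et al. (2026) report that uniformly random induced subgraphs match or outperform structure-aware samplers, and they bound the bias of the batch loss at fixed parameters. Levie (2023) gives an error of order $1/\sqrt{\log m}$ for Lipschitz networks on $m$ nodes sampled from a dense graph. Our analysis concerns sparse graphs as well, and parameters chosen after the batch is seen.

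The closest results concern cuts and constraint satisfaction. Goldreich et al. (1998) and Alon et al. (2003) showed that small samples preserve the optimum of dense instances. Barak et al. (2011) obtained samples of size $\mathrm{poly}(1/\varepsilon)\,n/d$ for fixed alphabets when all degrees are of order $d$. Bhaskara et al. (2018) treated Max-Cut on irregular graphs by biased sampling, with an extra factor $\log n$. Recently, Bender & Krauthgamer (2026), He (2026) and Bei & Wu (2026) obtained the optimal sample size $O(\varepsilon^{-2})$ for dense Max-Cut. Bei and Wu also treat general dense constraints and cuts under percolation. We claim no novelty for such special cases.

Those objectives are sums of terms on boundedly many nodes, and sampling simply deletes terms. In a deep GNN, each term depends on an entire $L$-hop neighborhood, and sampling also changes the terms that survive. To our knowledge, neither of our two theorems was known for such objectives.

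Several ingredients are borrowed. Greedy insertion in random order is due to Mathieu & Schudy (2008). Guessing neighborhood sums goes back to Arora et al. (1995), with a penalized version in Bhaskara et al. (2018). Treating hidden layers as free variables is the method of auxiliary coordinates (Carreira-Perpiñán & Wang, 2014). The outer part of our lower bound uses locally independent parity equations, as in Bogdanov et al. (2002). The new parts are a smoothed penalty that controls insertion through all layers at once, and a nonexpansive network that forces the factors $n/d$, $FL$ and $L^2/\varepsilon^2$ to multiply.

## 3 PRELIMINARIES

Let $G=(V,E)$ be a simple graph with $n$ nodes, neighborhoods $N(v)$ and degrees $d_v$. Put

$$D=\sum_v d_v=n\bar d>0,\qquad \kappa=\frac{1}{n\bar d^{\,2}}\sum_v d_v^2 .$$

Then $1\le\kappa\le n/\bar d$, and $\kappa=1$ for regular graphs. For $S\subseteq V$ and any $v\in V$, write $N_S(v)=N(v)\cap S$ and $d_S(v)=|N_S(v)|$. Vector norms are Euclidean, and $\mathbb B$ is the unit ball of $\mathbb R^F$. The symbols $\lesssim$, $\asymp$, $c$ and $C$ involve only positive absolute constants.

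### 3.1 GRAPH NEURAL NETWORK MODELS

A model has shared weights $\theta\in\Theta$ and an embedding $x_v\in\mathcal X_v$ at each node. The sets $\mathcal X_v$ are arbitrary and nonempty. Singletons give a network without embeddings. We take $\Theta$ finite and put $P=\log|\Theta|$, which is proportional to the number of weights at fixed numerical precision.

On the subgraph induced by $S$, forward propagation starts from $h_v^0=\sigma_v^0(\theta,x_v)$. For $l=1,\dots,L$,

$$z_v^l=\frac1{d_S(v)}\sum_{u\in N_S(v)}A^l_{vu}h_u^{l-1},\qquad h_v^l=\sigma_v^l(\theta,x_v,h_v^{l-1},z_v^l), \tag{1}$$

with $z_v^l=0$ if $d_S(v)=0$. The fixed matrices $A^l_{vu}\in\mathbb R^{F\times F}$ have spectral norm at most one. Identity matrices give plain mean aggregation.

The maps $\sigma_v^l$ take values in $\mathbb B$ and satisfy, for $h,h',z,z'\in\mathbb B$,

$$|\sigma_v^l(\theta,x,h,z)-\sigma_v^l(\theta,x,h',z')|\le\alpha_l|h-h'|+\beta_l|z-z'|.$$

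Let $\Lambda=\prod_l\max\{1,\alpha_l+\beta_l\}$. The network is *nonexpansive* if $\Lambda=1$. Each node has a 1-Lipschitz loss $\ell_v:\mathbb B\to[-1,1]$. Features and labels enter through the dependence of $\sigma_v^l$ and $\ell_v$ on $v$. No smoothness or convexity is assumed.

### 3.2 TRAINING ON A SAMPLED SUBGRAPH

A *uniform batch of size $m$* is a set $S$ containing each node independently with probability $q=m/n$. Its loss is

$$R_S(\theta,x_S)=\frac1{q^2D}\sum_{v\in S}d_S(v)\,\ell_v(h_v^L), \tag{2}$$

where $h^L$ is computed on the induced subgraph. The full loss $R(\theta,x)$ is the case $S=V$, $q=1$. We denote the infima over the parameters by $R_S^*$ and $R^*$.

On a regular graph, $R$ is the average node loss. On other graphs, the unweighted average is covered by rescaling $\ell_v$, at the cost of a factor $\bar d/d_{\min}$ in the error. A rule based on $\bar d$ alone needs degree weights. For example, join a small clique and a large perfect matching in a disjoint union. The average degree can be large, yet most sampled nodes are isolated whenever $m=o(n)$.

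## 4 OPTIMAL BATCH SIZE: THEORETICAL ANALYSIS

For uniform batches we assume $n/\bar d\le m\le n$. Proofs are given in the appendices.

### 4.1 LOSS OF A FIXED MODEL

We begin with the elementary case of parameters that do not depend on the batch.

**Proposition 4.1** *For every graph and every fixed $(\theta,x)$,*

$$\mathbf E\,|R_S(\theta,x_S)-R(\theta,x)|\le4\Lambda L\sqrt{\frac{n}{\bar d\,m}}.$$

Stochastic gradient descent with a fresh batch at each step has objective $\mathbf ER_S$. Proposition 4.1 shows that this objective is everywhere within $\varepsilon$ of $R$ once $m\ge16\Lambda^2L^2n/(\bar d\varepsilon^2)$.

### 4.2 TRAINING ON ONE BATCH

The situation changes when the parameters are fitted to $S$. Uniform convergence of $R_S$ to $R$ fails, since $R_S$ ignores most embeddings. We instead construct the missing embeddings. The *extension procedure* (Definition A.1) visits the remaining nodes in random order and solves one local problem at each. It processes each edge a constant number of times and never changes $\theta$ or an earlier embedding.

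**Theorem 4.2** *Let $G$ be any graph, let $S$ be a uniform batch of size $m$, and put*

$$\mathrm{err}(m)=\Lambda L\left(\sqrt{\frac{FL\,n}{\bar d\,m}}+\sqrt{\frac{\kappa P}{m}}\right).$$

*(a) Let any training algorithm choose $(\theta,x_S)$ after seeing $S$. The extension procedure completes $x_S$ to embeddings $x$ on $V$ such that*

$$\mathbf E\,R(\theta,x)\le\mathbf E\,R_S(\theta,x_S)+C\,\mathrm{err}(m).$$

*(b) The optimal losses satisfy $\mathbf E\,|R_S^*-R^*|\le C\,\mathrm{err}(m)$.*

In particular, a model that is within $\eta$ of optimal on the batch extends to one with expected full loss at most $R^*+\eta+2C\,\mathrm{err}(m)$.

### 4.3 A LOWER BOUND FOR EVERY SAMPLER

**Definition 4.1** *An* adaptive sampler *is a randomized algorithm that is given the whole graph and reads nodes one at a time. Reading $v$ reveals the maps $\sigma_v^l$ and $\ell_v$ in full. The sampler has unlimited computing power and outputs a number. It is* $\varepsilon$-accurate *on a class of networks if, for each network in the class, its output is within $\varepsilon$ of $R^*$ with probability at least $2/3$.*

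Any rule that selects a batch from the graph and the nodes read so far, reweights it, and reports its optimal loss is such a sampler.

**Theorem 4.3** *Let $F,L\ge C$, $0<\varepsilon\le c$, $d_0\ge CFL^3/\varepsilon^2$ and $n_0\ge Cd_0$. There is a $d$-regular graph on $n$ nodes, with $d\in[d_0,3d_0]$ and $n\in[n_0,2n_0]$, for which the following holds. Consider the nonexpansive networks of width $F$ and depth $L$ with plain mean aggregation and $P=0$. Every sampler that is $\varepsilon$-accurate on this class must, in the worst case, read at least*

$$c\,\frac{FL^3}{\varepsilon^2}\cdot\frac nd$$

*nodes.*

### 4.4 GUIDELINE FOR THE BATCH SIZE

**Corollary 4.4** *On every graph, expected error $\varepsilon\le1$ in Theorem 4.2 is achieved by the batch size*

$$m=C\,\frac{\Lambda^2L^2}{\varepsilon^2}\left(FL\,\frac n{\bar d}+\kappa P\right), \tag{3}$$

*or by the whole graph if this exceeds $n$. For $\Lambda=1$ and $P=0$, in the range of Theorem 4.3, no adaptive sampler improves on (3) by more than a constant factor.*

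To compare the two theorems, let the uniform sampler output $R_S^*$ and give up if $|S|>10m$. By Markov's inequality, it is $\varepsilon$-accurate when the constant in (3) is large enough.

Each factor in (3) has its own source. A batch needs $n/\bar d$ nodes before its average degree reaches one. Errors can accumulate over $L$ layers, so each layer needs accuracy $\varepsilon/L$. Finally, neighbors can coordinate through $FL$ message coordinates, and they can use all of them to overfit. The term $\kappa P$ is the usual cost of fitting shared parameters.

**Remark 4.1** *These are worst-case statements about how much data must be read. They do not assert that the batch problem or the local problems are easy to optimize. The lower bound uses trainable embeddings and node-dependent layers given by large tables, and narrower model classes may need fewer nodes. We do not claim that the dependence on $\Lambda$, $\kappa$ or $P$ is optimal.*

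## 5 CONCLUSION

We determined the size of a sampled subgraph that preserves the optimal training loss of a deep nonexpansive GNN. The scale $n/\bar d$ is sufficient on every graph, even when one batch serves all layers and all of training. Its optimal multiplier is $FL^3/\varepsilon^2$, and no adaptive sampler improves on uniform sampling in the worst case. Attention layers, whose edge weights depend on the hidden states, remain outside the analysis.

## A UPPER BOUND ANALYSIS

This appendix proves Proposition 4.1 and Theorem 4.2. Put $k=q\bar d\ge1$ and $K=FL$. We use the following contraction inequality.

**Lemma A.1** (Maurer, 2016) *Let $\mathcal M$ be countable, let $y_i:\mathcal M\to\mathbb R^j$ be finitely many maps, and let $f_i:\mathbb R^j\to\mathbb R$ be $\gamma$-Lipschitz. For independent uniform signs $\epsilon_i$ and independent uniform sign vectors $\boldsymbol\epsilon_i\in\{\pm1\}^j$,*

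$$\mathbf E\sup_{\mu\in\mathcal M}\sum_i\epsilon_if_i(y_i(\mu))\le\sqrt2\,\gamma\,\mathbf E\sup_{\mu\in\mathcal M}\sum_i\langle\boldsymbol\epsilon_i,y_i(\mu)\rangle.$$

By continuity, it also holds for continuous $y_i$ on a compact Euclidean set.

### A.1 AN EXACT PENALTY

A *state* of node $v$ is a tuple $s_v=(x_v,\hat z_v^1,\dots,\hat z_v^L)\in\mathcal X_v\times\mathbb B^L$, consisting of an embedding and a guess for each aggregate. Given $\theta$, it determines $\hat h_v^0=\sigma^0_v(\theta,x_v)$ and $\hat h_v^l=\sigma_v^l(\theta,x_v,\hat h_v^{l-1},\hat z_v^l)$. Define

$$a_v=\frac{\ell_v(\hat h_v^L)}{\Lambda L},\qquad b_v=\frac{(\hat h_v^0,\dots,\hat h_v^{L-1})}{\sqrt L},\qquad \zeta_v=\frac{(\hat z_v^1,\dots,\hat z_v^L)}{\sqrt L}.$$

All three have norm at most one, and $b_v,\zeta_v\in\mathbb R^K$. Let $A_{vu}=\operatorname{diag}(A^1_{vu},\dots,A^L_{vu})$. For states on a set $S$, put

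$$r_v=\sum_{u\in N_S(v)}(\zeta_v-A_{vu}b_u),\qquad \Phi(S)=\sum_{v\in S}\big(d_S(v)a_v+|r_v|\big).$$

**Lemma A.2** *Let $h$ be computed by (1) on $S$ from the same $\theta$ and embeddings. Then*

$$\sum_{v\in S}d_S(v)\,|h_v^L-\hat h_v^L|\le\Lambda L\sum_{v\in S}|r_v|.$$

*Consequently $\sum_{v\in S}d_S(v)\ell_v(h_v^L)\le\Lambda L\,\Phi(S)$, with equality when $\hat z=z$.*

**Proof:** Write $r_v=(r_v^1,\dots,r_v^L)/\sqrt L$ and $e_l=\sum_{v\in S}d_S(v)|h_v^l-\hat h_v^l|$. The triangle inequality gives

$$d_S(v)\,|z_v^l-\hat z_v^l|\le|r_v^l|+\sum_{u\in N_S(v)}|h_u^{l-1}-\hat h_u^{l-1}|.$$

Summing over $v\in S$ yields $e_l\le(\alpha_l+\beta_l)e_{l-1}+\beta_l\sum_v|r_v^l|$. Since $e_0=0$, we get $e_L\le\Lambda\sum_v\sum_l|r_v^l|$. By Cauchy–Schwarz, $\sum_l|r_v^l|\le L|r_v|$. The second claim follows because $\ell_v$ is 1-Lipschitz. If $\hat z=z$, then $\hat h=h$ and every $r_v$ vanishes. ∎

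**Proof of Proposition 4.1:** Take the full-graph aggregates as the guesses, so that $\hat h$ is the full-graph representation. The vectors $\zeta_v-A_{vu}b_u$, $u\in N(v)$, sum to zero. Their squared norms sum to at most $\sum_u|A_{vu}b_u|^2\le d_v$. Hence $\mathbf E[\,|r_v|\mid v\in S\,]\le\sqrt{qd_v}$, and

$$\mathbf E\sum_{v\in S}|r_v|\le qn\sqrt{q\bar d}=\frac{q^2D}{\sqrt k}.$$

By Lemma A.2, $\mathbf E|R_S-Y|\le\Lambda L/\sqrt k$, where

$$Y=\frac1{q^2D}\sum_{\{u,v\}\in E}\mathbf 1_{u,v\in S}\big(\ell_u(\hat h_u^L)+\ell_v(\hat h_v^L)\big).$$

We have $\mathbf EY=R$. Disjoint edges contribute independently, so

$$\operatorname{Var}Y\le\frac{4\big(q^2|E|+q^3\sum_vd_v^2\big)}{q^4D^2}=\frac2{mk}+\frac{4\kappa}m\le\frac6k.$$

The total error is at most $(\Lambda L+\sqrt6)/\sqrt k\le4\Lambda L/\sqrt k$. ∎

### A.2 THE EXTENSION PROCEDURE

Give the nodes independent uniform arrival times in $[0,1]$. Let $S_t$ be the set that has arrived by time $t$, with $S=S_q$. Abbreviate $N_t=N_{S_t}$ and $d_t=d_{S_t}$, and compute residuals on $S_t$. We smooth the penalty at a scale that grows with time:

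$$\tau_t=\sqrt{t\bar d},\qquad\rho_t(r)=\sqrt{\tau_t^2+|r|^2},\qquad g_u=\nabla\rho_t(r_u).$$

Then $|g_u|\le1$, and the Hessian of $\rho_t$ has norm at most $1/\tau_t$.

For any node $w\in V$ and any candidate state $s$ with associated triple $(a,b,\zeta)$, define

$$J_w(s)=d_t(w)a+\Big|\sum_{u\in N_t(w)}(\zeta-A_{wu}b_u)\Big|+\sum_{u\in N_t(w)}\big(a_u+\langle g_u,\zeta_u-A_{uw}b\rangle\big).$$

The first two terms are the cost of $w$ itself. The last is its first-order effect on its neighbors. Let $c_w=\inf_sJ_w(s)$.

**Definition A.1** *The extension procedure gives each node of $S$ its trained embedding and its exact aggregates on $S$. When a node $w$ arrives at time $t>q$, it receives a state with $J_w(s)\le c_w+\tau_t$, computed from the earlier nodes. The residuals of $w$ and its present neighbors are then updated.*

For measurability, take the first suitable state in a fixed countable list whose triples are dense among all possible triples.

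The next lemma says that absent nodes are almost as cheap to insert as present ones, although the states were fitted to the present ones.

**Lemma A.3** *For $q\le t<1$,*

$$\Gamma(t):=\mathbf E\Big[\frac1{1-t}\sum_{w\notin S_t}c_w-\frac1t\sum_{w\in S_t}c_w\Big]\lesssim D\sqrt{\frac t{1-t}}\left(\sqrt{\frac K{\bar d}}+\sqrt{\frac{\kappa P}n}\right).$$

**Proof:** Put $t'=\min\{2t,1\}$, $U=S_{t'}$, $\pi=t/t'$ and $\xi_w=\mathbf 1_{w\in S_t}$. Every $c_w$ is determined by the history up to time $t$. Given that history, an absent node belongs to $U$ with probability $(t'-t)/(1-t)$. Therefore

$$\Gamma(t)=\frac1{t'\pi(1-\pi)}\,\mathbf E\sum_{w\in U}(\pi-\xi_w)c_w. \tag{4}$$

We now place $(c_w)_{w\in U}$ in a class that depends only on $U$. For $y\in\mathbb R\times\mathbb R\times\mathbb R^K\times\mathbb R^K$, let

$$f_w^\theta(y)=\inf_s\big(y_1a+y_2+|y_1\zeta-y_3|-\langle y_4,b\rangle\big).$$

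This function is 3-Lipschitz and vanishes at zero. Let $\mathcal M$ consist of all families $\mu=(\mu_u)_{u\in U}$ in $\mathbb R^{2K+2}$ with $|\mu_u|\le3$, and put

$$y_w(\mu)=\sum_{u\in N_U(w)}M_{wu}\mu_u,\qquad M_{wu}=\operatorname{diag}(1,1,A_{wu},A_{uw}^\top).$$

Then $c_w=f_w^\theta(y_w(\mu))$ for the family with $\mu_u=(1,\,a_u+\langle g_u,\zeta_u\rangle,\,b_u,\,g_u)$ on $S_t$ and $\mu_u=0$ elsewhere. So the sum in (4) is at most its supremum over $(\theta,\mu)\in\Theta\times\mathcal M$.

Given $U$, the $\xi_w$ are independent Bernoulli$(\pi)$ variables. Let $\xi'$ be a conditionally independent copy, and let $W=\{w\in U:\xi_w\ne\xi'_w\}$. By Jensen's inequality, replacing $\pi$ with $\xi'_w$ can only increase the expected supremum. Given $U$ and $W$, the differences $\epsilon_w=\xi'_w-\xi_w$, $w\in W$, are independent uniform signs. The expectation in (4) is thus at most $\mathbf E\max_\theta Z_\theta$, where

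$$Z_\theta=\sup_{\mu\in\mathcal M}\sum_{w\in W}\epsilon_wf_w^\theta(y_w(\mu)).$$

Fix $U$ and $W$. Lemma A.1 gives

$$\mathbf EZ_\theta\le9\sqrt2\sum_{u\in U}\mathbf E\Big|\sum_{w\in N_W(u)}M_{wu}^\top\boldsymbol\epsilon_w\Big|\lesssim\sum_{u\in U}\sqrt{K\,d_W(u)}.$$

Changing $\epsilon_w$ changes $Z_\theta$ by at most $18d_U(w)$. By the bounded differences inequality, $Z_\theta-\mathbf EZ_\theta$ is sub-Gaussian with variance proxy $81\sum_{w\in W}d_U(w)^2$. Hence

$$\mathbf E\max_\theta Z_\theta\lesssim\sum_{u\in U}\sqrt{K\,d_W(u)}+\sqrt{P\sum_{w\in W}d_U(w)^2}.$$

It remains to average over $U$ and $W$. With $\omega=2\pi(1-\pi)$, each node belongs to $W$ with probability $\omega t'$, independently of the other nodes. Using concavity and $t'\bar d\ge1$,

$$\mathbf E\sum_{u\in U}\sqrt{d_W(u)}\le t'n\sqrt{\omega t'\bar d},\qquad \mathbf E\sum_{w\in W}d_U(w)^2\le\omega t'\sum_w(t'^2d_w^2+t'd_w)\le2\omega t'^3\kappa n\bar d^{\,2}.$$

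Substituting into (4) gives $\Gamma(t)\lesssim D\sqrt{t'/\omega}\,\big(\sqrt{K/\bar d}+\sqrt{\kappa P/n}\big)$. The ratio $t'/\omega$ equals $4t$ for $t\le1/2$ and $1/(2t(1-t))$ otherwise. Both are at most $4t/(1-t)$. ∎

**Proof of Theorem 4.2:** We track the smoothed objective

$$\Psi_t=\sum_{v\in S_t}\big(d_t(v)a_v+\rho_t(r_v)\big),\qquad \Phi(S_t)\le\Psi_t\le\Phi(S_t)+\tau_t|S_t|.$$

Between arrivals, $\Psi_t$ grows at rate at most $|S_t|\tau_t/(2t)$. When $w$ arrives, each neighboring residual changes by $\zeta_u-A_{uw}b$, which has norm at most 2. By the Hessian bound, the jump of $\Psi_t$ is at most

$$J_w(s)+\tau_t+\frac{2d_t(w)}{\tau_t}\le c_w+2\tau_t+\frac{2d_t(w)}{\tau_t}.$$

Each absent node arrives at rate $1/(1-t)$, and the process is bounded with at most $n$ jumps. Thus $\psi(t)=\mathbf E\Psi_t$ is absolutely continuous on $[q,1]$. Since $tD/\tau_t=n\tau_t$, for almost every $t$,

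$$\psi'(t)\le\tfrac92n\tau_t+\Gamma(t)+\frac1t\,\mathbf E\sum_{w\in S_t}c_w. \tag{5}$$

For a present node, its current state is a candidate. Exchanging the order of summation gives

$$\sum_{w\in S_t}c_w\le\sum_{w\in S_t}J_w(s_w)=\Phi(S_t)+\sum_{u\in S_t}\big(d_t(u)a_u+\langle g_u,r_u\rangle\big)\le2\Psi_t. \tag{6}$$

Combining (5), (6) and Lemma A.3,

$$\Big(\frac{\psi(t)}{t^2}\Big)'\lesssim\frac{D}{t^{3/2}\sqrt{1-t}}\left(\sqrt{\frac K{\bar d}}+\sqrt{\frac{\kappa P}n}\right).$$

Since $\int_q^1t^{-3/2}(1-t)^{-1/2}\,dt=2\sqrt{(1-q)/q}\le2/\sqrt q$, we obtain

$$\psi(1)\le\frac{\psi(q)}{q^2}+CD\left(\sqrt{\frac Kk}+\sqrt{\frac{\kappa P}m}\right).$$

Lemma A.2 controls both ends:

$$\psi(1)\ge\frac{D}{\Lambda L}\,\mathbf ER(\theta,x),\qquad\frac{\psi(q)}{q^2}\le\frac D{\Lambda L}\,\mathbf ER_S(\theta,x_S)+\frac D{\sqrt k}.$$

This proves (a).

For (b), let $X=R_S^*-R^*$. Applying (a) to near-minimizers of $R_S$ gives $-\mathbf EX\le C\,\mathrm{err}(m)$. Applying Proposition 4.1 to near-minimizers of $R$ gives $\mathbf EX_+\le4\,\mathrm{err}(m)$. Now use $|X|=2X_+-X$. ∎

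## B LOWER BOUND ANALYSIS

This appendix proves Theorem 4.3, and its notation is independent of Appendix A. The graph has order $n/d$ blocks. Each block hides a bit that takes order $FL^3/\varepsilon^2$ reads to learn. The optimal loss reveals a property of these bits that cannot be detected without learning a constant fraction of them.

**Lemma B.1** (Gallager, 1963) *There is $c_0>0$ such that, for every sufficiently large multiple $M$ of 6, some matrix $H\in\mathbb F_2^{(M/2)\times M}$ has three ones in each column, six ones in each row, and every set of at most $c_0M$ columns linearly independent.*

We view $H^\top y=b$ as a system of $M$ equations with three variables each.

### B.1 THE HARD NETWORKS

**Graph.** Put $p=\lfloor L/4\rfloor\ge2$. Let $\Delta$ be the least integer with $B:=15p\Delta\ge d_0$. Let $M$ be the least multiple of 6 with $n:=MB\ge n_0$.

Each equation has a *block*, which is a clique on $B$ nodes. For every variable and every pair of equations containing it, join the two blocks by a $\Delta$-regular bipartite graph, called a *link*. The at most three links between two blocks are chosen edge-disjoint. Every block has 15 links, so the graph is $d$-regular with $d+1=B+15\Delta$. Both $d$ and $n$ lie in the stated ranges. Put

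$$\lambda=\frac B{d+1}=\frac p{p+1},\qquad\text{so that}\quad\lambda^p\ge1/e.$$

**Embeddings.** Let $F'=\lfloor F/16\rfloor$ and $Q=\lfloor e^{F'p/8}/8\rfloor$, so that $\log Q\asymp FL$. An embedding is a pair $x=(y,\gamma)\in\mathbb F_2^3\times[Q]$. Here $y$ assigns the three variables of the node's equation, and $\gamma$ is a *key*.

By Hoeffding's inequality and greedy packing, $\{\pm1\}^{F'p}$ contains $8Q$ words at pairwise Hamming distance at least $F'p/4$. Assign one word to each embedding, cut it into $p$ pieces, and normalize. This gives unit vectors $\varphi_1(x),\dots,\varphi_p(x)\in\mathbb R^{F'}$ with

$$\sum_{j=1}^p\langle\varphi_j(x),\varphi_j(x')\rangle\le p/2\qquad(x\ne x'). \tag{7}$$

**Hidden data.** The only unknown data at node $v$ is a table $\xi_v:\mathbb F_2\times[Q]\to\{\pm1\}$. With embedding $(y,\gamma)$, the node has *reward* $f_v=\xi_v(y_1+y_2+y_3,\gamma)$.

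**Layers.** A layer takes the inner product of $(h_v+dz_v)/(d+1)$ with a unit vector. It applies a 1-Lipschitz map of $[-1,1]$ into itself and multiplies the result by another unit vector. We say that the node *receives along* the first vector and *sends along* the second. Such layers have $\alpha_l+\beta_l=1$. A *round* is a send followed by a receive and uses one layer, the first send being $\sigma^0_v$.

Color the blocks with 16 colors so that linked blocks differ. Give each color its own $F'$-dimensional subspace, orthogonal to the others. In the first two phases, a block uses only its own subspace, so messages from other blocks have no effect. Bars denote block averages.

1. *Accumulation ($p$ rounds).* Each node starts with $a_0=1/4$. In round $j$, it sends $a_{j-1}+f_v/100$ along a fixed vector, receives along that vector, and clips to $[0,1/2]$. All nodes in the block then hold $a_j=\operatorname{clip}\big(\lambda(a_{j-1}+\bar f/100)\big)$.

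2. *Agreement within blocks ($2p$ rounds).* For each $j\le p$, the nodes send and receive their current scalar along $\varphi_j(x_v)$, and then along a fixed vector. This multiplies the common scalar by $\lambda^2|\bar\varphi_j|^2$. Block $i$ ends with $U_i=\lambda^{2p}a_p\prod_j|\bar\varphi_j|^2\ge0$.

3. *Agreement between blocks ($p$ rounds).* Color the variables with a bounded number of colors, so that distinct variables in the same equation or in linked equations differ. Each node sends and receives along the normalized sum of the three basis vectors indexed by the color and assigned value of its variables. This fits in $\mathbb R^F$ because $F\ge C$.

Each round of the third phase multiplies the vector of scalars by a symmetric matrix $\Pi_x$. For $u\in N(v)\cup\{v\}$,

$$\Pi_x(v,u)=\frac{\#\{\text{shared variables on which }x_u\text{ and }x_v\text{ agree}\}}{3(d+1)},$$

and the other entries vanish. The final scalar is placed in the first coordinate, and any remaining layers copy $h_v$. The loss is $\ell_v(h)=-h_1$. By symmetry of $\Pi_x$,

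$$-R(x)=\frac1M\sum_iU_i\,s_i(x), \tag{8}$$

where $s_i(x)$ is the average of $\Pi_x^p\mathbf 1$ over block $i$.

Let $\Pi_*$ be the matrix obtained when all shared variables agree, and let $s_i^*$ be the corresponding averages. Entrywise, $0\le\Pi_x\le\Pi_*$, and the row sums of $\Pi_*$ lie in $[\lambda,1]$. Hence $s_i(x)\le s_i^*$ and $1/e\le s_i^*\le1$.

**Two distributions.** Define

$$U_0=\frac{\lambda^{3p}}4,\qquad g=\frac1{25}\sum_{j=0}^{p-1}\lambda^{-j}\in\Big[\frac p{25},\frac p8\Big],\qquad\delta=\frac{300\,\varepsilon}{U_0\,g}\asymp\frac\varepsilon L.$$

Since $\varepsilon\le c$, we have $g\delta\le1/2000$ and $\delta\le1/p$.

In the *satisfiable* distribution, $b=H^\top y$ for a uniform $y$. In the *random* distribution, $b$ is uniform in $\mathbb F_2^M$. In both, every block has an independent uniform key $\gamma_i$. Given $b$ and the keys, all table entries are independent. In block $i$, the entries $\xi_v(b_i,\gamma_i)$ have mean $\delta$, and all others have mean zero.

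### B.2 THE GAP IN THE OPTIMAL LOSS

**Lemma B.2** *Let $V_0=U_0(1+g\delta)\frac1M\sum_is_i^*$. With probability at least $0.98$, we have $-R^*\ge V_0-3\varepsilon$ under the satisfiable distribution, and $-R^*\le V_0-8\varepsilon$ under the random distribution.*

**Proof:** Let $\rho_i$ be the largest absolute deviation of a block average from its mean, over the $2Q$ table entries of block $i$. Then $\mathbf E\rho_i\le\sqrt{2\log(4Q)/B}\le\delta/10^4$, because $B\ge CFL^3/\varepsilon^2$. With probability at least $0.99$,

$$U_0\,g\cdot\frac1M\sum_i\rho_i\le\frac{U_0g\delta}{100}=3\varepsilon. \tag{9}$$

Assume (9). By the recursion in the first phase, $\lambda^{2p}a_p$ is a nondecreasing, $U_0g$-Lipschitz function of $\bar f$. It is at most $U_0(1+g\bar f_+)$. Equality holds for $0\le\bar f\le1/p$, where no clipping occurs.

*The satisfiable case.* Give every node of block $i$ the key $\gamma_i$ and the restriction of $y$. Then $|\bar\varphi_j|=1$, $\Pi_x=\Pi_*$ and $|\bar f-\delta|\le\rho_i$. Thus $U_i\ge U_0(1+g\delta-g\rho_i)$, and the claim follows from (8) and (9).

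*The random case.* Fix arbitrary embeddings. In each block choose a most frequent embedding, and call the nodes using it *typical*. Let $\nu_i$ be the fraction of other nodes. Let $I_i=1$ if the typical assignment has parity $b_i$, and $I_i=0$ otherwise. Then $\bar f\le\delta I_i+\rho_i+2\nu_i$.

Two independent uniform nodes of the block have different embeddings with probability at least $\nu_i$. So (7) gives $\sum_j(1-|\bar\varphi_j|^2)\ge p\nu_i/2$, and hence $\prod_j|\bar\varphi_j|^2\le e^{-p\nu_i/2}$. Since $2g\le p/4$,

$$U_i\le U_0\,(1+g\delta I_i+g\rho_i)\,e^{-p\nu_i/4}. \tag{10}$$

Call a block *split* if $\nu_i>1/(2p)$. Call it *conflicted* if it is not split and its typical assignment disagrees, on a shared variable, with that of another block that is not split. We claim that in both cases

$$e^{-p\nu_i/4}\,s_i(x)\le s_i^*-1/2000. \tag{11}$$

For a split block, this follows from $(1-e^{-1/8})/e>1/2000$. For a conflicted block, use

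$$\Pi_*^p-\Pi_x^p=\sum_{j=0}^{p-1}\Pi_x^j(\Pi_*-\Pi_x)\Pi_*^{p-1-j},$$

in which all factors are entrywise nonnegative. Let $\mathbf 1_i$ be the indicator of block $i$. The three factors are bounded as follows.

- At each typical node of block $i$, the entry of $\mathbf 1_i^\top\Pi_x^j$ is at least $(\lambda(1-\nu_i))^j\ge1/(2e)$.
- At least $B\Delta/2$ edges of the conflicting link join two typical nodes. On each, $\Pi_*-\Pi_x\ge1/(3(d+1))$.
- Every entry of $\Pi_*^{p-1-j}\mathbf 1$ is at least $1/e$.

Therefore

$$s_i^*-s_i(x)\ge\frac{p\Delta}{12e^2(d+1)}=\frac\lambda{180e^2}\ge\frac1{2000},$$

which proves (11).

Call a block *successful* if it is neither split nor conflicted and $I_i=1$. From (10), (11) and $g\delta\le1/2000$, every block satisfies

$$U_is_i(x)\le U_0\big(s_i^*+g\delta s_i^*\,\mathbf 1_{i\text{ successful}}+g\rho_i\big).$$

The typical assignments of successful blocks agree on shared variables, so one global assignment satisfies all their equations.

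There are at most $2^{M/2}$ vectors $H^\top y$, and a Hamming ball of radius $M/10$ has at most $2^{0.47M}$ points. Except with probability $2^{-0.03M}\le0.01$, every assignment therefore violates at least $M/10$ equations. On this event, every choice of embeddings leaves at least $M/10$ blocks unsuccessful. By (8) and (9),

$$-R(x)\le V_0-\frac{U_0g\delta}{10e}+3\varepsilon\le V_0-8\varepsilon.$$

∎

### B.3 INDISTINGUISHABILITY

**Proof of Theorem 4.3:** By Lemma B.2, thresholding the output of an $\varepsilon$-accurate sampler gives a test whose acceptance probabilities under the two distributions differ by more than $1/4$. Put

$$k_0=\left\lfloor\frac{\log Q}{2\delta^2}\right\rfloor\asymp\frac{FL^3}{\varepsilon^2},$$

and note that $k_0\le B$. Suppose the sampler always reads at most $c_0Mk_0/2$ nodes.

Let $\mu_\beta$ be the law of $k_0$ tables from one block given $b_i=\beta$, averaged over the key. Let $\mu$ be the uniform law on such tables. Under $\mu$, the likelihood ratios for different keys are independent. Each has mean one and second moment $(1+\delta^2)^{k_0}\le\sqrt Q$. Hence $\chi^2(\mu_\beta\|\mu)\le Q^{-1/2}$.

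The total variation distance $\eta$ between $\mu_0$ and $\mu_1$ is therefore at most $Q^{-1/4}\le c_0/200$. We can write

$$\mu_\beta=(1-\eta)\mu'+\eta\mu'_\beta,$$

where $\mu'$ does not depend on $\beta$.

We now simulate the sampler using queries to $b$. Given $b$, the blocks are independent and the tables within a block are exchangeable. We may thus answer the $j$-th new read in a block with the $j$-th table of a sequence drawn for that block. The sequences are generated as follows.

1. Mark each block independently with probability $\eta$.
2. In an unmarked block, draw the first $k_0$ tables from $\mu'$. In a marked block, query $b_i$ and draw them from $\mu'_{b_i}$.
3. If the sampler reads more than $k_0$ nodes of a block, query $b_i$. Draw the remaining tables from their conditional law given $b_i$ and the first $k_0$ tables.

This simulation is exact for every $b$. By Markov's inequality, at most $c_0M/2$ blocks are marked, except on an event of probability at most $0.01$ that is independent of $b$. Step 3 occurs in at most $c_0M/2$ blocks. Outside the exceptional event, the simulator therefore queries at most $c_0M$ bits.

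By Lemma B.1, any set of at most $c_0M$ coordinates of $H^\top y$ is uniformly distributed. Every transcript of that many adaptive queries thus has the same probability under the two distributions. The acceptance probabilities differ by at most $0.01$, a contradiction.

The sampler must therefore read more than $c_0Mk_0/2$ nodes in the worst case. Since $M=n/B\ge n/d$, this is at least $c\,FL^3n/(d\varepsilon^2)$. ∎
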